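# On Faster Explanations for Graph-Based Classifiers, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work established that one abductive explanation (AXp) or one contrastive explanation (CXp) of a decision graph can be computed in polynomial time. For a graph of size $N$ on $m$ features, the known algorithms take $O(mN)$ time. This paper removes the factor $m$ for regular decision graphs, which include all decision trees and all read-once diagrams, ordered or not. For any preference order on the features, the preferred AXp is computed in optimal $O(N)$ time, and the preferred CXp in $O(N\log^2N)$ time. For d-DNNF classifiers, a randomized algorithm finds one AXp in $O(N\sqrt m\log m)$ expected time. Without regularity, truly subquadratic algorithms for preferred explanations would refute two hypotheses on directed cycles. Finally, the paper settles two questions on ordered binary decision diagrams. Deciding whether a feature occurs in some explanation is NP-complete, and neither AXps nor CXps can be enumerated in output-polynomial time unless P = NP.

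## 1 Introduction

Formal explainability answers two questions about a prediction. An abductive explanation is a minimal set of features whose values force the prediction (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). A contrastive explanation is a minimal set of features that can be changed so as to overturn it (Ignatiev et al. 2020). Both are hard to compute for many models, which motivates the study of tractable ones.

Huang et al. (2021) proved that one explanation of either kind can be found in polynomial time for decision graphs (DGs). These generalize decision trees (DTs), ordered binary decision diagrams (OBDDs), and their multi-valued variants. Their algorithms visit the features in some order, and traverse the graph once per feature. The order matters, since it is how a user expresses preferences and how an enumeration procedure avoids known explanations. The approach was later extended to d-DNNF circuits, again with one pass per feature (Huang et al. 2022). It is natural to ask whether all these passes are needed.

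Other queries are less well understood. Deciding whether a feature occurs in some explanation is in P for DTs and in NP for DGs (Huang et al. 2021). It is NP-hard for free binary decision diagrams (FBDDs) (Huang et al. 2023), but the case of OBDDs was left open (Capdevielle and Cifuentes 2025). Enumerating the AXps of an OBDD was known to be at least as hard as hypergraph dualization (de Colnet and Marquis 2022), a problem solvable in quasi-polynomial time.

This paper improves these results in four ways.

First, it shows that the preferred AXp of any DG can be computed in $O((r+1)N)$ time, where $r$ counts the *irregular* features in that AXp. For DTs, read-once diagrams and DGs on boolean features, $r=0$. The algorithm adapts a propagation scheme from constraint solving (Gange and Stuckey 2012). On regular DGs, the paper also obtains an inflated AXp in linear time and the preferred CXp in near-linear time.

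Second, for d-DNNF circuits, where this propagation does not apply, the number of passes is reduced from $m$ to $O(\sqrt m\log m)$.

Third, two reductions show that the cost of irregular features is unavoidable under existing hypotheses on directed cycles.

Fourth, membership and enumeration are proved intractable for OBDDs. Table 1 summarizes the results.

| Query | Classifier | Earlier result | This paper |
|---|---|---|---|
| Preferred AXp | regular DG, dec-DNNF, SDD | $O(mN)$ | $O(N)$ |
| Preferred CXp | regular DG | $O(mN)$ | $O(N\log^2N)$ |
| One AXp | d-DNNF | $m$ model counts | $O(N\sqrt m\log m)$, randomized |
| Preferred AXp, one CXp | any DG | $O(mN)$ | conditionally no $O(N^{2-\varepsilon})$ |
| All AXps | OBDD | dualization-hard | not output-polynomial unless P = NP |
| All CXps | OBDD | SAT-based enumeration | not output-polynomial unless P = NP |
| Membership | OBDD | in NP | NP-complete |

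*Table 1: Results for classifiers of size $N$ on $m$ features.*

Section 2 fixes the notation, and Section 3 introduces the circuits on which the algorithms operate. Section 4 covers the computation and enumeration of explanations, and Section 5 covers membership. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$, with $m\ge2$, and feature $i$ has domain $\mathbb D_i$. A classifier is a non-constant function $\kappa$ from $\mathbb D_1\times\dots\times\mathbb D_m$ to a finite set of classes. Throughout, the instance to explain is $\mathbf v=(v_1,\dots,v_m)$, and $c=\kappa(\mathbf v)$.

**Abductive and contrastive explanations.** A set $Y\subseteq\mathcal F$ is a *weak CXp* if $\kappa(\mathbf x)\ne c$ for some $\mathbf x$ that agrees with $\mathbf v$ outside $Y$. A set $X$ is a *weak AXp* if $\mathcal F\setminus X$ is not a weak CXp. Both properties pass to supersets. AXps and CXps are the subset-minimal sets with these properties.

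The AXps are the minimal hitting sets of the CXps, and conversely (Ignatiev et al. 2020). Hence a feature occurs in some AXp iff it occurs in some CXp (Huang et al. 2021). The *membership problem* asks whether a given feature does.

Given an order on $\mathcal F$, the *deletion algorithm* starts from $\mathcal F$ and drops each feature in turn, provided that what remains is still a weak AXp. Its output is the *preferred AXp* (cf. Junker 2004). The *preferred CXp* is defined in the same way. To obtain an explanation inside a given weak explanation, or *seed*, it suffices to place the features outside the seed first.

**Decision graphs.** Edges carry literals $x_i\in\mathbb E$, with $\mathbb E\subseteq\mathbb D_i$. A path *allows* a value of feature $i$ if that value satisfies all the literals on $x_i$ along the path.

**Definition 1 (Decision Graph).** A DG is a directed acyclic graph with a single root. Each terminal node has a class. Each other node $p$ tests a feature $i$ and has at least two outgoing edges, labeled with literals on $x_i$. Let $\mathbb C_p$ be the set of values of $i$ allowed by at least one path from the root to $p$. It is required that:

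1. the sets on the edges leaving $p$ partition $\mathbb C_p$;
2. every path from the root allows at least one value of each feature.

Every point follows exactly one path from the root to a terminal, which gives its class. This is the model of Huang et al. (2021), under the most permissive reading of $\mathbb C_p$. Nodes with one outgoing edge constrain nothing, and are assumed to have been bypassed.

**Definition 2 (Regularity).** Feature $i$ is *regular* if, for every node $p$ testing $i$, all paths from the root to $p$ allow the same values of $i$. A DG is regular if all its features are.

Regularity of a DG is the weak test-once property of Darwiche and Ji (2022). DTs are regular, however often they test a feature. So are diagrams that test each feature at most once per path. A boolean feature is always regular, because by condition 2 any path to a node testing it must allow both values.

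**Example 1.** The running example is the following FBDD, with root $p_1$ and terminals $t_0,t_1$ of classes 0 and 1. It is not ordered. The instance is $\mathbf v=(0,0,0,0)$, with $c=0$.

| Node | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_5$ | $p_6$ |
|---|---|---|---|---|---|---|
| Feature | 1 | 2 | 3 | 3 | 2 | 4 |
| Child for 0 | $p_2$ | $t_0$ | $p_5$ | $t_0$ | $t_0$ | $t_0$ |
| Child for 1 | $p_3$ | $p_4$ | $p_6$ | $p_6$ | $t_1$ | $t_1$ |

**Compiled classifiers.** A DNNF is a circuit of $\wedge$ and $\vee$ gates over boolean literals and constants, in which the arguments of each $\wedge$ gate have disjoint variables. It is a d-DNNF if the arguments of each $\vee$ gate are also pairwise inconsistent (Darwiche and Marquis 2002). In a dec-DNNF, each $\vee$ gate has the form $(x_i\wedge\alpha)\vee(\neg x_i\wedge\beta)$. Sentential decision diagrams (SDDs) are d-DNNFs that can be negated in linear time (Darwiche 2011).

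**Cost model.** The size $N$ of a classifier is $m$ plus its number of edges. Running times refer to a RAM with words of $O(\log N)$ bits. A test $v_i\in\mathbb E$ has unit cost. It is needed only once per edge, as when building the explanation graph (XpG) of Huang et al. (2021).

## 3 Explanation Circuits

An XpG marks every edge that is inconsistent with the instance. It is useful to mark fewer edges. An edge that leaves $p$ with literal $x_i\in\mathbb E$ is *guarded by $i$* if $v_i\in\mathbb C_p\setminus\mathbb E$. Equivalently, the edge is inconsistent with $\mathbf v$ and one of its siblings is consistent, so all guards are found in linear time. A terminal is *adverse* if its class is not $c$.

**Proposition 1.** *In a DG, $Y$ is a weak CXp iff some path from the root to an adverse terminal has all its guards in $Y$. Moreover, a regular feature guards at most one edge of any path.*

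*Proof.* Consider a path from the root. If $i$ guards one of its edges, then it does not allow $v_i$. Conversely, suppose it does not allow $v_i$. Its first edge excluding $v_i$ leaves a node $p$ with $v_i\in\mathbb C_p$, and so is guarded by $i$. By condition 2, the path is followed by some point agreeing with $\mathbf v$ outside $Y$ iff it allows $v_i$ for every $i\notin Y$. This proves the first claim.

Now suppose that $i$ guards two edges of a path, which can be extended back to the root. Let the second edge leave $p$. Then $v_i\in\mathbb C_p$, although this path to $p$ does not allow $v_i$. Hence $i$ is irregular. ∎

**Example 2.** In Example 1, the paths to $t_1$ have guard sets $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$. These are the CXps.

Consider monotone circuits with one input gate $y_i$ per feature, constants, $\vee$ gates, and binary $\wedge$ gates. For a gate $g$, let $g(Y)$ be its value when exactly the inputs $y_i$ with $i\in Y$ are true. A circuit is identified with its output gate, and each gate counts as lying below itself.

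**Definition 3 (Explanation Circuit).** An explanation circuit is a monotone circuit $\Gamma$ such that $\Gamma(Y)=1$ iff $Y$ is a weak CXp. An input is *shared* if it lies below both arguments of some $\wedge$ gate.

The following constructions are, up to negation, the complete reasons of Darwiche and Hirth (2020) and Darwiche and Ji (2022). Here they also cover irregular DGs.

**Proposition 2.** *An explanation circuit can be built in $O(N)$ time:*

1. *from a DG, so that only inputs of irregular features are shared;*
2. *from a DNNF for $\kappa(\mathbf x)\neq c$, or from a dec-DNNF or SDD for $\kappa$, so that no input is shared.*

*Proof.* For a DG, create a gate $g_p$ for each node $p$. It is the constant 1 for an adverse terminal, and 0 for any other terminal. Otherwise, $g_p$ is a disjunction with one argument per edge $(p,q)$. That argument is $y_i\wedge g_q$ if the edge is guarded by $i$, and $g_q$ if it is unguarded. Input $y_i$ is shared only if $i$ guards two edges of a path, so Proposition 1 gives item 1.

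For a DNNF of $\kappa(\mathbf x)\ne c$, make the $\wedge$ gates binary. Replace a literal on $x_i$ by 1 if $\mathbf v$ satisfies it, and by $y_i$ otherwise. By induction, a gate is true under $Y$ iff the original gate is satisfied by a point agreeing with $\mathbf v$ outside $Y$. At an $\wedge$ gate, the two witnesses can be combined because their variables are disjoint. Disjointness also rules out shared inputs. This covers SDDs, and dec-DNNFs with $c=0$.

For a dec-DNNF with $c=1$, build gates expressing that the original gate is *falsified* by such a point. Negate the constants and turn conjunctions into disjunctions. Replace a literal on $x_i$ by $y_i$ if $\mathbf v$ satisfies it, and by 1 otherwise. Replace a decision on $x_i$ by $g_\alpha\vee(y_i\wedge g_\beta)$, where $\alpha$ is the branch selected by $v_i$ and $\beta$ is the other branch. Since $x_i$ occurs in neither branch, the translation is correct and no input is shared. ∎

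## 4 Computing Explanations

### 4.1 Finding One AXp

The deletion algorithm grows a set $Y$ of free features, keeping $\Gamma(Y)=0$. Following Gange and Stuckey (2012), re-evaluation of the circuit can be avoided by propagating information in both directions.

Each gate $g$ has two atoms. $T(g)$ records that $g$ is true. $S(g)$ records that making $g$ true suffices to make the output true. The facts are $S(\Gamma)$, and $T(g)$ for each constant $g=1$. The rules are:

$$
\begin{array}{ll}
\text{for each argument } h \text{ of an } \vee \text{ gate } g: & T(h)\to T(g),\qquad S(g)\to S(h);\\[3pt]
\text{for each gate } g=h\wedge h': & T(h)\wedge T(h')\to T(g),\\
& S(g)\wedge T(h')\to S(h),\qquad S(g)\wedge T(h)\to S(h').
\end{array}
$$

Let $\mathrm{cl}(Y)$ be the set of atoms derivable after adding the facts $T(y_i)$ for $i\in Y$. This set grows with $Y$, and $T(g)\in\mathrm{cl}(Y)$ iff $g(Y)=1$.

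**Proposition 3.** *Let $\Gamma(Y)=0$, $i\notin Y$ and $Y'=Y\cup\{i\}$. If $S(y_i)\in\mathrm{cl}(Y)$, then $\Gamma(Y')=1$. The converse holds if $y_i$ is not shared.*

*Proof.* We claim that $S(h)\in\mathrm{cl}(Y)$ and $h(Y')=1$ imply $\Gamma(Y')=1$. This is trivial for $h=\Gamma$. Otherwise, $S(h)$ is derived from some $S(g)$. Here $g$ is either an $\vee$ gate, or an $\wedge$ gate whose other argument is true under $Y$. In both cases $g(Y')=1$, and the claim follows by induction on the derivation. Taking $h=y_i$ proves the first statement.

For the converse, say that a gate *changes* if it is false under $Y$ and true under $Y'$. Then $y_i$ lies below every gate that changes. The output changes, and $S(\Gamma)\in\mathrm{cl}(Y)$.

Let $g$ be an internal gate that changes, with $S(g)\in\mathrm{cl}(Y)$. Some argument $h$ of $g$ changes. If $g$ is an $\vee$ gate, then $S(h)\in\mathrm{cl}(Y)$. If $g=h\wedge h'$, then $y_i$ is not below $h'$, because it is not shared. Thus $h'(Y)=h'(Y')=1$, and again $S(h)\in\mathrm{cl}(Y)$. This descent ends at a leaf that changes, which must be $y_i$. ∎

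**Algorithm 1:** Extraction of the preferred AXp

```
 1  procedure findAXp(Γ, order)
 2      Y ← ∅ ;  W ← cl(∅)
 3      for each feature i, in the given order, do release(i)
 4      return F \ Y

 5  procedure release(i)             ▷ Inv.: W = cl(Y) and Γ(Y) = 0
 6      if S(y_i) ∈ W then return false
 7      add T(y_i) to W, and close W under the rules
 8      if T(Γ) ∈ W then
 9          remove the atoms added in line 7 ;  return false
10      Y ← Y ∪ {i} ;  return true
```

**Proposition 4.** *For any DG and any order, Algorithm 1 computes the preferred AXp in $O((r+1)N)$ time, where $r$ is the number of irregular features in that AXp. For regular DGs, dec-DNNFs and SDDs, it takes $O(N)$ time.*

*Proof.* Build $\Gamma$ by Proposition 2. The invariant holds initially because $\kappa(\mathbf v)=c$, and each call preserves it. By Proposition 3 and the test in line 8, `release(i)` succeeds iff $\Gamma(Y\cup\{i\})=0$. Hence the algorithm makes the same decisions as the deletion algorithm.

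There are $O(N)$ rules, each with at most two premises. Closures are computed as in Horn propagation (Dowling and Gallier 1984): when an atom enters $W$, the rules having it as a premise are inspected.

Atoms added in line 2 or in a successful call are never removed, so all this work costs $O(N)$ in total. A call rejected in line 6 costs $O(1)$. A call rejected in line 9 costs $O(N)$. By Proposition 3, line 9 is reached only for a shared input. Its feature is irregular and stays in the AXp, so this happens at most $r$ times. ∎

The argument applies to any monotone circuit with $\Gamma(\emptyset)=0$, provided each input is tried at most once. In particular, the order can be chosen during the run.

**Example 3.** Call an edge *open* if it is unguarded or its guard is in $Y$. For a DG, line 6 rejects $i$ iff an edge guarded by $i$ links an open path from the root to an open path to an adverse terminal. Consider Example 1 with the order $4,1,2,3$. Feature 4 is released, which opens $(p_6,t_1)$. Feature 1 is released, which makes $p_3$ and $p_5$ reachable. Now $(p_5,t_1)$ blocks feature 2, and $(p_3,p_6)$ blocks feature 3. The AXp is $\{2,3\}$.

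**Optimality.** Consider a DT that predicts 1 when $x_1=1$, and otherwise enters a complete tree on $x_2,\dots,x_m$ whose leaves all predict 0. The only AXp of the zero instance is $\{1\}$. Relabeling any leaf of the complete tree, other than the one reached by the instance, makes $\{1\}$ insufficient. Hence a deterministic algorithm must inspect $\Omega(N)$ leaves.

**Inflated explanations.** For numerical features, an AXp is more informative when its values are widened to intervals (Izza et al. 2024). Suppose that $\mathbb D_i=\{1,\dots,d_i\}$, that $\sum_i d_i=O(N)$, and that all literals are intervals. Real-valued features with threshold tests take this form after sorting the thresholds, once per classifier. A *box* is a product of intervals $B_i\ni v_i$. It is *safe* if $\kappa=c$ on all its points.

**Proposition 5.** *For a regular DG of this form, one can compute in $O(N)$ time an inclusion-maximal safe box such that $\{i: B_i\neq\mathbb D_i\}$ is the preferred AXp.*

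*Proof.* For an interval $\mathbb E\subseteq\mathbb D_i$, let $\nu(\mathbb E)$ be its unique element closest to $v_i$. An interval containing $v_i$ meets $\mathbb E$ iff it contains $\nu(\mathbb E)$. Redefine the guards as follows. An edge leaving $p$ with literal $x_i\in\mathbb E$ has guard $(i,\nu(\mathbb E))$ if $\nu(\mathbb E)\ne\nu(\mathbb C_p)$, and has no guard otherwise.

By regularity, the literals on $x_i$ along a path from the root form a chain $\mathbb D_i=\mathbb E_0\supseteq\mathbb E_1\supseteq\cdots$, and the edge labeled $\mathbb E_j$ leaves a node with $\mathbb C_p=\mathbb E_{j-1}$. Whenever $\nu(\mathbb E_j)$ changes, its distance from $v_i$ strictly increases. Thus no guard repeats on a path. Moreover, some point of a box follows the path iff $\nu(\mathbb E_j)\in B_i$ for all $i$ and $j$. This holds iff $a\in B_i$ for each guard $(i,a)$ of the path.

The construction of Proposition 2 therefore gives a circuit with inputs $y_{i,a}$, for $a\ne v_i$, none of them shared. A box is safe iff the circuit is false when exactly the inputs with $a\in B_i$ are true.

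Compute the preferred AXp $X$. In the new circuit, release all $y_{i,a}$ with $i\notin X$. These calls succeed because $X$ is an AXp. Then, for each $i\in X$, extend $B_i=\{v_i\}$ one value at a time in each direction, until a call fails or the domain ends. This takes $O(N)$ time.

Any larger box contains a rejected value, and so is unsafe by monotonicity. Finally, $B_i=\mathbb D_i$ for some $i\in X$ would make $X\setminus\{i\}$ a weak AXp, which is impossible. ∎

### 4.2 Finding One CXp

For a regular DG, a smallest CXp is given by a path with fewest guards (cf. Barceló et al. 2020; Darwiche and Ji 2022). Preferences also lead to a shortest-path problem, but with weights of $m$ bits. These can be handled by the folklore technique of persistent trees with shared subtrees.

**Proposition 6.** *For a regular DG and any order, the preferred CXp can be computed in $O(N\log^2N)$ time.*

*Proof.* Rename the features so that the order is $1,\dots,m$, and give feature $i$ weight $2^{m-i}$. The deletion algorithm drops $i$ iff some weak CXp omits $i$ and agrees with the decisions on $1,\dots,i-1$. Hence it returns the weak CXp of least weight. By Proposition 1, this is the lightest guard set of a path from the root to an adverse terminal.

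Let $L(p)$ be the lightest guard set of a path from $p$ to an adverse terminal, if such a path exists. For an adverse terminal, $L(p)=\emptyset$. No guard repeats on a path, so weights add along paths. For a non-terminal $p$, the set $L(p)$ is therefore the lightest of the sets obtained by adding the guard of an edge $(p,q)$, if any, to $L(q)$. In reverse topological order, this takes $O(N)$ insertions and comparisons.

Represent a set by a complete binary tree of height $\lceil\log_2m\rceil$, whose leaves hold its characteristic vector. Store each distinct subtree once, using a dictionary from pairs of child identifiers to identifiers. An insertion rebuilds one branch and leaves the old set intact. It uses $O(\log m)$ dictionary operations, each taking $O(\log N)$ time with a balanced search tree.

To compare two different sets, descend to the left when the left identifiers differ, and to the right otherwise. This finds the first feature on which the sets differ in $O(\log m)$ time. The set that omits it is lighter. ∎

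### 4.3 Finding One AXp for d-DNNFs

For a d-DNNF and $c=0$, Proposition 2 applies, and Algorithm 1 runs in linear time. For $c=1$ it does not apply, and the known algorithm checks sufficiency by model counting, once per feature (Huang et al. 2022). This section tests all features at once by differentiation. That makes it possible to simulate the parallel search of Karp, Upfal, and Wigderson (1988) at a low sequential cost.

Two classical facts are used. An arithmetic circuit of size $O(N)$ and all its first partial derivatives can be evaluated at a point with $O(N)$ field operations (Baur and Strassen 1983). A nonzero polynomial of degree at most $m$ over a field with $q$ elements vanishes at a uniformly random point with probability at most $m/q$ (Schwartz 1980; Zippel 1979).

**Algorithm 2:** Extraction of one AXp in rounds

```
1  Y ← ∅ ;  K ← F
2  while K ≠ ∅ do
3      remove from K every i such that Y ∪ {i} is a weak CXp
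4      if K ≠ ∅ then
5          order K uniformly at random
6          by binary search over the lengths 1, …, |K|, find the
               longest prefix Q such that Y ∪ Q is not a weak CXp
7          Y ← Y ∪ Q ;  K ← K \ Q
8  return F \ Y
```

**Proposition 7.** *One AXp of a d-DNNF classifier can be computed in $O(N\sqrt m\log m)$ expected time, with error probability at most $1/N$.*

*Proof.* Assume $c=1$, and suppose first that all tests are answered correctly. Then $Y$ is never a weak CXp. By monotonicity, adding to the final $Y$ any feature removed in line 3 gives a weak CXp. So the output is an AXp.

*Number of rounds.* Let $n\ge1$ be the size of $K$ in line 5. Let $n'$ be its size after the next execution of line 3, or 0 if the loop ends first. Put $\theta=\sqrt{n/2}$.

Fix $j$ with $1\le j<\theta$. Condition on the first $j$ elements of the random order, and suppose they can all be added to $Y$ without forming a weak CXp. Let $b_j$ count the other elements of $K$ whose further addition would form one. Then $|Q|=j$ with probability $b_j/(n-j)\le(j+b_j)/n$, and in that case $n-n'=j+b_j$. Summing over $j$ gives

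$$\Pr[n-n'<\theta]\;\le\;\theta\cdot\frac{\theta}{n}\;=\;\frac12 .$$

If $n-n'\ge\theta$, then $\sqrt n-\sqrt{n'}\ge\theta/(2\sqrt n)=1/\sqrt8$. This can happen at most $\sqrt{8m}$ times. Hence the expected number of rounds is $O(\sqrt m)$.

*Implementing the tests.* Work modulo a prime $q$ with $2N^4\le q\le4N^4$, found by random sampling and primality testing. Replace each literal on $x_i$ by $1-\xi_i$ if $\mathbf v$ satisfies it, and by $\xi_i$ otherwise. Replace $\vee$ by addition and $\wedge$ by multiplication. Let $P$ be one minus the resulting polynomial.

The arguments of each product have disjoint variables, so $P$ is multilinear. The arguments of each $\vee$ gate are mutually exclusive, so on 0/1 vectors every gate takes its boolean value. Thus $P$ equals 1 on the characteristic vector of a set if flipping that set changes the prediction, and equals 0 otherwise.

Let a subscript $Y$ denote substitution of 0 for every $\xi_j$ with $j\notin Y$. A multilinear polynomial is zero iff it vanishes on all 0/1 vectors. Therefore $Y$ is a weak CXp iff $P_Y\ne0$. Moreover, if $P_Y=0$ and $i\notin Y$, then

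$$P_{Y\cup\{i\}}=\xi_i\cdot(\partial P/\partial\xi_i)_Y .$$

So all the tests in line 3 are answered by one evaluation of the gradient, at a point that is random on $Y$ and zero elsewhere. Line 6 needs $O(\log m)$ evaluations of $P$. A round thus costs $O(N\log m)$.

*Errors.* Use a fresh random point for each evaluation. Whatever the answers, each round shrinks $K$. Hence there are at most $m$ rounds and at most $2m^2$ tests. The probability that some test is the first to be answered incorrectly is at most $2m^3/q\le1/N$. Runs containing an error add at most $m/N\le1$ to the expected number of rounds. ∎

### 4.4 The Cost of Irregular Features

Consider a DAG $H$ with pairs of nodes $(a_1,b_1),\dots,(a_n,b_n)$. Let $M$ be the total number of nodes, edges and pairs. Problem ALL asks whether $a_i$ reaches $b_i$ for every $i$. Problem SOME asks whether this holds for at least one $i$.

Both generalize cycle problems. Take a directed graph with $k$ cyclically arranged layers, whose edges go from each layer to the next. Split the $i$-th vertex of the first layer into a source $a_i$ and a sink $b_i$. The vertex lies on a $k$-cycle iff $a_i$ reaches $b_i$.

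Thus ALL contains the All-Nodes $k$-Cycle problem (Abboud et al. 2023). SOME contains layered $k$-cycle detection, to which directed $k$-cycle detection reduces by color coding (Alon, Yuster, and Zwick 1995). For each of these cycle problems, it has been hypothesized that no $\varepsilon>0$ permits $O(M^{2-\varepsilon})$ time for every fixed $k$ (Ancona et al. 2019; Abboud et al. 2023). The reductions below are unconditional. They give lower bounds to the extent that these hypotheses hold.

**Proposition 8.** *Let $0<\varepsilon<1$. Consider DGs with domains $\{0,1,2\}$ that test each feature at most twice per path.*

1. *If the preferred AXp can be computed in $O(N^{2-\varepsilon})$ time, then ALL can be solved in $O(M^{2-\varepsilon})$ time.*
2. *If an arbitrary CXp can be computed in $O(N^{2-\varepsilon})$ time, then SOME can be solved in $O((M\log M)^{2-\varepsilon})$ time.*

*Proof.* Both reductions build a *scheme*. This is a rooted DAG consisting of one accepting sink, *choice nodes* of any outdegree, and *tests* of outdegree one. A *loose* test requires $x_j\in\{1,2\}$, and a *strict* test requires $x_j\in\{2\}$. The schemes will satisfy two conditions:

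- (a) A path tests $x_j$ at most twice. If it does so twice, the loose test comes first and the strict test second.
- (b) Each test of $x_j$ is reached from the root by some path with no earlier test of $x_j$.

*From schemes to DGs.* Delete the nodes unreachable from the root. Give class 1 to the accepting sink and class 0 to all other sinks. Add to each test an edge with the complementary literal, leading to class 0. Make all remaining choice nodes binary, by inserting further choice nodes or adding an edge to class 0.

Let each choice node $p$ test a new feature $u_p$, with literals $\{1\}$ and $\{2\}$, and let $U$ be the set of these features. Finally, put before the root a chain that tests every $u_p$. The chain exits to class 0 on value 0, and continues on $\{1,2\}$.

This takes linear time. Condition 1 of Definition 1 follows from (b) and the chain. Condition 2 follows from (a), since $\{1,2\}$ meets both $\{2\}$ and $\{0,1\}$. The zero instance has class 0. A set is a weak CXp for it iff it contains $U$ and all the features tested on some accepting path of the scheme.

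*Item 1.* The nodes of $H$ are choice nodes. For each $i$, a new root leads through a loose test of $x_i$ to $a_i$, and $b_i$ leads through a strict test of $x_i$ to the accepting sink. To satisfy (b), the root also leads through a loose test of an extra feature $x_0$ to a choice node, whose successors are all the strict tests. The size is $O(M)$.

Use the order $U,x_1,\dots,x_n,x_0$. The deletion algorithm frees all of $U$, since every accepting path contains a test. As long as no other feature has been freed, it keeps $x_i$ iff some accepting path tests only $x_i$. For $i\geq1$, this means that $a_i$ reaches $b_i$. Hence the preferred AXp contains all of $x_1,\dots,x_n$ iff the answer to ALL is yes.

*Item 2.* By repeating pairs, assume that $n\ge2$ is a power of two. Take a complete binary tree of choice nodes, directed away from the root, with leaves $\ell_1,\dots,\ell_n$. On the edge entering each node, insert loose tests of all $x_j$ such that $\ell_j$ lies below the sibling of that node. The path to $\ell_i$ then tests each $x_j$ with $j\ne i$ exactly once, and does not test $x_i$.

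Take a second copy of this tree with reversed edges, strict tests, and leaves $\ell'_1,\dots,\ell'_n$. Its former root is the accepting sink. Add the nodes of $H$ as choice nodes, together with its edges and the edges $(\ell_i,a_i)$ and $(b_i,\ell'_i)$. To satisfy (b), add an edge from $\ell_i$ to every strict test of $x_i$. The size is $O(M\log M)$.

An accepting path through one of these last edges tests all of $x_1,\dots,x_n$. So does a path through $\ell_i$ and $\ell'_j$ with $i\neq j$. A path through $\ell_i$ and $\ell'_i$ omits $x_i$, and it exists iff $a_i$ reaches $b_i$.

If the answer to SOME is no, the only CXp is therefore the set of all features. If it is yes, that set is not a CXp. Any one CXp thus decides SOME. ∎

### 4.5 Enumeration of Explanations

For DTs, all CXps can be listed in polynomial time, and all AXps in time quasi-polynomial in the input and output (Huang et al. 2021). This section shows that neither result is likely to extend to OBDDs.

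Let $\varphi$ be a CNF formula on $n\ge1$ variables, with non-tautological clauses $\omega_1,\dots,\omega_k$. Introduce boolean features $t$ and $Z=\{z_1,\dots,z_k\}$, and one feature for each of the $2n$ literals. A point is identified with the set of features that it sets to 1.

An *assignment* is a set $A$ containing exactly one literal from each complementary pair. Let $R_j$ consist of the negations of the literals of $\omega_j$, so that $A$ falsifies $\omega_j$ iff $R_j\subseteq A$. Define two classifiers by the sets they accept:

- both $\kappa_1$ and $\kappa_2$ accept $\{t\}\cup Z\cup A$, for every assignment $A$;
- $\kappa_1$ also accepts $(Z\setminus\{z_j\})\cup A$, whenever $A$ falsifies $\omega_j$;
- $\kappa_2$ also accepts $\{z_j\}\cup R_j$, for every $j$.

The instance is the empty set, which both classifiers reject. Hence their CXps are their minimal accepted sets.

**Proposition 9.** *OBDDs for $\kappa_1$ and $\kappa_2$ can be built in polynomial time. For each classifier, $t$ occurs in some explanation iff $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then $\kappa_2$ has exactly $k$ CXps, and every AXp of $\kappa_1$ has at most two features.*

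*Proof.* Order the features as $t,z_1,\dots,z_k$, followed by the complementary pairs. For either classifier, only $k+1$ patterns of the first $k+1$ features can lead to acceptance. A tree with $O(k^2)$ nodes recognizes them. After each pattern, acceptance is a conjunction of conditions on individual pairs, which needs $O(n)$ nodes. The resulting diagram is ordered, and can be reduced in polynomial time.

The set $\{t\}\cup Z\cup A$ properly contains an accepted set iff $A$ falsifies some clause. So the CXps containing $t$ correspond one-to-one to the models of $\varphi$. For $\kappa_2$, the other CXps are the $k$ sets $\{z_j\}\cup R_j$.

For $\kappa_1$, consider three kinds of pairs:

- two complementary literals;
- two distinct features of $Z$;
- a feature $z_j$ together with a literal of $R_j$.

Each such pair meets every accepted set, and so is a weak AXp. Suppose that $\varphi$ is unsatisfiable and that $X$ contains none of these pairs. Then $|X\cap Z|\le1$, and each complementary pair has a literal outside $X$.

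If $X\cap Z=\{z_j\}$, then $R_j$ avoids $X$, and it extends to an assignment $A$ avoiding $X$. If $X\cap Z=\emptyset$, take any assignment $A$ avoiding $X$, and a clause $\omega_j$ that it falsifies. In both cases $(Z\setminus\{z_j\})\cup A$ is accepted and avoids $X$, so $X$ is not a weak AXp. Therefore every AXp contains one of the pairs, and by minimality equals it. ∎

**Proposition 10.** *Unless P = NP, the AXps of an OBDD instance cannot be listed in time polynomial in $N$ and their number. The same holds for the CXps. A quasi-polynomial bound for either task would give a quasi-polynomial algorithm for SAT.*

*Proof.* Suppose an algorithm lists all $s$ explanations within $f(N+s)$ steps, where $f$ is an increasing polynomial or quasi-polynomial. Run it for $f(N+m^2)$ steps, on $\kappa_1$ in the case of AXps and on $\kappa_2$ in the case of CXps.

If $\varphi$ is unsatisfiable, then $s\le m^2$ by Proposition 9, so the run terminates. Hence an unfinished run shows that $\varphi$ is satisfiable. If the run terminates, then $\varphi$ is satisfiable iff $t$ occurs in the output. ∎

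## 5 Deciding Explanation Membership

The known reduction for FBDDs (Huang et al. 2023) creates a copy of each variable for every clause containing it. One branch reads the copies clause by clause, and another compares the copies of each variable. These branches read the features in different orders. The classifiers of Section 4.5 need no copies, since the features in $Z$ select which clause to check. A single order then suffices.

**Proposition 11.** *AXp/CXp membership is NP-complete for OBDDs.*

*Proof.* A CXp containing the given feature is a certificate, as observed by Huang et al. (2021). By Proposition 1, it can be checked with at most $m+1$ graph traversals. Hardness follows from Proposition 9, by asking about feature $t$. ∎

The same construction shows that counting the CXps of an OBDD instance is #P-hard. The number of CXps of $\kappa_2$ is $k$ plus the number of models of $\varphi$.

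## 6 Related Work

The starting point of this paper is the work of Huang et al. (2021) and its extension to compiled classifiers (Huang et al. 2022). Dedicated algorithms for DTs, including a Horn encoding, are given by Izza, Ignatiev, and Marques-Silva (2022). Horn propagation with undoing of failed steps was used for minimal correction sets by Marques-Silva et al. (2016). Capdevielle and Cifuentes (2025) compute all necessary features of DTs and FBDDs in linear time. This corresponds to the initial closure in Algorithm 1.

The closest algorithmic work comes from constraint solving. For ordered diagrams, a minimal reason can be extracted by a sweep that follows the order of the diagram (Subbarayan 2008; Gange, Stuckey, and Szymanek 2011). Gange and Stuckey (2012) extract minimal reasons from smooth DNNF constraints. On circuits without shared inputs, Algorithm 1 is essentially their propagation scheme, and no novelty is claimed for the scheme itself. Section 4.1 shows that it applies to explanation circuits without smoothing, which could cost a factor $m$. That section also extends it to arbitrary DGs and to maximal boxes.

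The round structure of Algorithm 2, and its $O(\sqrt m)$ bound, are due to Karp, Upfal, and Wigderson (1988). Evaluating the multilinear polynomial of a diagram at random points goes back to Blum, Chandra, and Wegman (1980). The contribution of Section 4.3 is to implement each round in near-linear sequential time.

Proposition 10 uses the time-out argument of Lawler, Lenstra, and Rinnooy Kan (1980), and strengthens the dualization-hardness result of de Colnet and Marquis (2022) for OBDDs. It concerns each kind of explanation separately. The two kinds together can be generated in incremental quasi-polynomial time (Gurvich and Khachiyan 1999). The CXps of minimum size of a regular DG can be listed in output-polynomial time (Darwiche and Ji 2022).

## 7 Conclusions

For regular decision graphs, the preferred AXp can be computed in linear time and the preferred CXp in near-linear time. For unrestricted decision graphs, any polynomial improvement on the quadratic bound would carry over to directed cycle problems. For d-DNNFs, randomization saves a factor of almost $\sqrt m$. The paper also shows that membership and enumeration are intractable already for OBDDs.

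Two questions remain. Proposition 8 does not rule out a subquadratic algorithm for an arbitrary, non-preferred AXp of an irregular DG. It is also open whether the bound for d-DNNFs can be made linear, or be achieved for a prescribed order.
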